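# Entanglement Induced Barren Plateaus from a Shift Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ortiz Marrero, Kieferová and Wiebe that hidden units flatten the training landscape of a unitary quantum neural network. In particular, we show that it follows from the triangle inequality once the gradient is written as a signed average of values of the objective. The argument allows arbitrary Hermitian generators, needs no independence between a generator and the output state, and improves the Lipschitz constant by a factor of the visible dimension. We also examine the companion statement for quantum Boltzmann machines. We show that it is false as stated and prove a replacement that does not involve spectral gaps.

## I. Introduction

Barren plateaus have become one of the best studied obstacles to training quantum neural networks (QNNs). On such a plateau the gradient is exponentially small in the number of qubits. McClean et al. [1] found this behavior in deep random circuits. Ortiz Marrero, Kieferová and Wiebe [2] then connected it to entanglement between the visible units, which are measured, and the hidden units, which are discarded. Their main theorem [2, Theorem 3] bounds the Lipschitz constant of a visible objective by a multiple of $\sqrt{D_v/D_h}$, where $D_v$ and $D_h$ are the visible and hidden dimensions.

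The proof in [2] expands the perturbed state in nested commutators. It adapts a thermalization argument [3] to each product of terms, cancels the leading contributions by an inductive count of signs, and sums the series. Throughout, it treats the conjugated generator and the output state as independent, which is more than the theorem assumes.

Other routes to a plateau also need additional hypotheses. The commutator calculation of [1] is short, but it requires the parts of the circuit before and after the trained gate to be independent. Zhang et al. [4] control finite differences under the same independence, for local gates or generators with two eigenvalues. The closest argument to ours is that of Arrasmith et al. [5]. They deduce small gradients from concentration of the objective through the two-term parameter-shift rule, which requires generators that square to the identity. Miao and Barthel [6] give a Riemannian counterpart.

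In this paper we show that the idea of [5] proves the theorem of [2] in full, provided that one uses a shift rule depending only on the norm of the generator. Such a rule is classical. It is the Riesz–Boas interpolation formula behind Bernstein's inequality [7], and rules of this kind have been used to estimate quantum gradients [8, 9]. We derive it below from the Fourier series of the triangle wave. The only other ingredient is the variance of one fixed observable. No commutator appears, and no expression containing a generator is ever averaged.

We consider both models of [2]. The complete proof for unitary networks consists of Propositions 1 and 2 and Appendix A. Boltzmann machines are treated separately in Section IV B.

## II. The Impact of Bounded Generators on Gradients

A function that contains only low frequencies cannot be both small and steep. To apply this to a QNN we need some notation.

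Let $D=D_vD_h$ and let $H_1,\dots,H_N$ be Hermitian operators on $\mathbb C^{D_v}\otimes\mathbb C^{D_h}$. For an operator $O_{\rm obj}$ on the visible space, define

$$
U(\theta)=e^{-iH_1\theta_1}\cdots e^{-iH_N\theta_N},\qquad
\rho(\theta)=U(\theta)|0\rangle\langle0|U(\theta)^\dagger,\qquad
f(\theta)={\rm Tr}\big((O_{\rm obj}\otimes I)\rho(\theta)\big).
$$

Let $H_k(\theta)=L_kH_kL_k^\dagger$, where $L_k$ is the product of the first $k$ factors of $U(\theta)$. If $e_k$ is the $k$th coordinate vector, then

$$
\rho(\theta+te_k)=e^{-itH_k(\theta)}\rho(\theta)\,e^{itH_k(\theta)}. \tag{1}
$$

We write $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_\infty$ is the operator norm.

**Proposition 1.** *Let $\sigma>0$ satisfy $\sigma\ge2\|H_k\|_\infty$. For $m\in\mathbb Z$ put*

$$
w_m=\frac{4}{\pi^2(2m+1)^2},\qquad t_m=\frac{(2m+1)\pi}{2\sigma}.
$$

*Then $\sum_m w_m=1$, and for every $\theta$,*

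$$
\partial_k\rho(\theta)=\sigma\sum_{m\in\mathbb Z}(-1)^m w_m\big(\rho(\theta+t_me_k)-I/D\big). \tag{2}
$$

*Proof.* The Fourier series of the triangle wave is

$$
x=\frac4\pi\sum_{m\ge0}\frac{(-1)^m\sin((2m+1)x)}{(2m+1)^2},\qquad |x|\le\frac\pi2 .
$$

Taking $x=\pi/2$ gives $\sum_{m\in\mathbb Z}w_m=1$. Taking $x=\pi\omega/(2\sigma)$ and pairing $m$ with $-m-1$ gives

$$
i\omega=\sigma\sum_{m\in\mathbb Z}(-1)^mw_me^{i\omega t_m},\qquad|\omega|\le\sigma .
$$

By (1), in an eigenbasis of $H_k(\theta)$ each entry of $\rho(\theta+te_k)-I/D$ is a constant times $e^{i\omega t}$. Here $\omega$ is a difference of eigenvalues of $H_k$, so $|\omega|\le\sigma$. Thus (2) holds entry by entry. ∎

This already shows how entanglement produces a plateau. If the visible state stays within $\varepsilon$ of $I/D_v$ in trace norm as $\theta_k$ varies, then the partial trace of (2) gives $\|\partial_k{\rm Tr}_h\rho\|_1\le2\|H_k\|_\infty\varepsilon$.

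## III. Typicality of Objective Values

We next bound the terms on the right of (2). We call a random pure state $\rho$ on $\mathbb C^d$ a *2-design* if

$$
\mathbb E(\rho\otimes\rho)=\frac{I+F}{d(d+1)},
$$

where $F$ swaps the two factors. The right side is the Haar average, namely the normalized projector onto the symmetric subspace. A unitary 2-design applied to a fixed pure state therefore gives a 2-design.

We write ${\rm rms}(\xi)=(\mathbb E|\xi|^2)^{1/2}$. This is a norm on random variables, and $\mathbb E|\xi|\le{\rm rms}(\xi)$. The following calculation is standard.

**Proposition 2.** *If $\rho$ is a 2-design on $\mathbb C^d$ and $A$ is a fixed matrix, then*

$$
\mathbb E|{\rm Tr}(A\rho)|^2=\frac{|{\rm Tr}A|^2+{\rm Tr}(A^\dagger A)}{d(d+1)},
\qquad
{\rm rms}\big({\rm Tr}(A(\rho-I/d))\big)\le\frac{\|A\|_\infty}{\sqrt{d+1}} .
$$

*Proof.* We have $|{\rm Tr}(A\rho)|^2={\rm Tr}((A\otimes A^\dagger)(\rho\otimes\rho))$ and ${\rm Tr}((A\otimes A^\dagger)F)={\rm Tr}(A^\dagger A)$, which gives the equality. For the inequality, apply it to the traceless matrix $A_0=A-{\rm Tr}(A)I/d$ and use ${\rm Tr}(A_0^\dagger A_0)\le{\rm Tr}(A^\dagger A)\le d\|A\|_\infty^2$. ∎

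This controls a fixed observable. It does not apply directly to the gradient, which is the expectation of an observable that may be correlated with the state. Proposition 1 removes that difficulty.

## IV. Barren Plateaus from Concentration

We now state the bounds for the two models. Their proofs are in Appendices A and B, and Appendix C shows the limits of the hypotheses.

### A. Plateaus for unitary networks

Theorem 3 of [2] assumes that $\rho(\theta)$ comes from a unitary 2-design and that

$$
\mathbb E\big(H_k(\theta)\rho(\theta)\big)=\mathbb E\big(H_k(\theta)\big)\,\mathbb E\big(\rho(\theta)\big)\quad\text{for each }k. \tag{3}
$$

It concludes that $\mathbb E|f|$ is Lipschitz in the parameters, with constant $O(\|O_{\rm obj}\|_\infty\|H_k\|_\infty\sqrt{D_v/D_h})$ in the direction $e_k$.

We allow the generators, the starting point $\theta$, or both to be random, with any joint distribution. Displacements from $\theta$ are deterministic. If $H_k$ is random, $\|H_k\|_\infty$ denotes an almost sure bound on its norm.

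**Theorem 3 (Gradient in unitary networks).** *Suppose that $\rho(\theta+te_k)$ is a 2-design for each real $t$. This holds in particular if either*

*(a) it is a 2-design for each $t$ in some nonempty open interval, or*

*(b) $\rho(\theta)$ is a 2-design and is independent of $H_k(\theta)$.*

*Put*

$$
\Lambda_k=\frac{2\|O_{\rm obj}\|_\infty\|H_k\|_\infty}{\sqrt{D_vD_h+1}}
\le\frac{2}{D_v}\|O_{\rm obj}\|_\infty\|H_k\|_\infty\sqrt{\frac{D_v}{D_h}} .
$$

*Then for all real $s$ and $t$,*

$$
{\rm rms}\big(\partial_kf(\theta+te_k)\big)\le\Lambda_k,\qquad
{\rm rms}\big(f(\theta+te_k)-f(\theta+se_k)\big)\le\Lambda_k|t-s| .
$$

*In particular, $t\mapsto\mathbb E|f(\theta+te_k)|$ is Lipschitz with constant $\Lambda_k$.*

The proof applies Proposition 2 to each term of (2) and uses the fact that the weights sum to one. Markov's inequality then gives $|\partial_kf|\le a\Lambda_k$ with probability at least $1-a^{-2}$, and likewise for finite differences. If the output is a 2-design at every displacement, we can move one coordinate at a time to obtain

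$$
\big|\,\mathbb E|f(\theta+\delta)|-\mathbb E|f(\theta+\delta')|\,\big|\le\sum_k\Lambda_k|\delta_k-\delta_k'| .
$$

The statement in [2] does not say at which parameter values the design assumption is imposed. If it is imposed wherever Lipschitz continuity is claimed, then case (a) gives the theorem and (3) is unnecessary. If it is imposed only at the starting point, and (3) stands for the independence used in the proof in [2], then case (b) gives the theorem. The remaining reading is a design at the starting point together with only the matrix identity (3). On that reading the claim is false, as Appendix C 1 shows.

Dispensing with independence matters, because (b) cannot hold for every gate of a circuit with fixed nonscalar generators. Indeed, ${\rm Tr}(H_N(\theta)\rho(\theta))=\langle0|H_N|0\rangle$ is constant, whereas (b) and Proposition 2 would give it positive variance.

### B. Plateaus for Boltzmann machines

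Now let $H$ be a random Hamiltonian. Fix Hermitian operators $O_{\rm obj}$, $h_v$ and $h_h\ne0$, put $H_k=h_v\otimes h_h$, and define

$$
\kappa(t)=\frac{{\rm Tr}\big((O_{\rm obj}\otimes I)e^{-H-tH_k}\big)}{{\rm Tr}\,e^{-H-tH_k}},\qquad
r=\frac{({\rm Tr}\,h_h)^2}{{\rm Tr}(h_h^2)} .
$$

Theorem 4 of [2] takes $H=USU^\dagger$, with $U$ drawn from a unitary 2-design and $S={\rm diag}(E_j)$. It assumes

$$
\max_n\,\mathbb E\Big[\Big(\frac1D\sum_{j\ne n}\frac1{E_j-E_n}\Big)^2\Big]\in O(\Gamma^2)
$$

and asserts that, with high probability,

$$
|\kappa'(0)|\in O\Big(\Gamma\,\|O_{\rm obj}\|_\infty\|H_k\|_\infty\sqrt{(r+D_v)/D_h}\Big). \tag{4}
$$

We do not prove (4), because it is false for two separate reasons. A 2-design, or even a 3-design, can leave a gradient of constant size (Appendix C 2). Moreover, the factor $\Gamma$ can be too small even for Haar-random $U$ (Appendix C 3). The plateau survives in the following form.

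**Theorem 4 (Gradient for Boltzmann machines).** *Suppose that either*

*(a) $H$ has the same distribution as $(I\otimes W)H(I\otimes W)^\dagger$, where $W$ is drawn independently from a unitary 2-design on the hidden space, or*

*(b) $H=USU^\dagger$, where $U$ is drawn from a unitary 4-design independently of the real diagonal matrix $S$.*

*Then, with no condition on the spectrum,*

$$
{\rm rms}\big(\kappa'(0)\big)\le2\|O_{\rm obj}\|_\infty\|H_k\|_\infty\sqrt{\frac{r+1}{D_h+1}} .
$$

For these ensembles, Markov's inequality recovers (4) whenever $\Gamma$ is bounded below. The proof uses the familiar symmetry of linear response: the response of the objective to $H_k$ equals the response of $H_k$ to the objective. Rotations of the hidden units leave the objective unchanged, so Proposition 2 can be applied on the hidden space alone.

## V. Conclusion

We have shown that the entanglement induced plateau of a unitary network follows from concentration of its objective. The gradient is $2\|H_k\|_\infty$ times a signed average of the deviations of the objective from its maximally mixed value. Correlations within the circuit therefore cannot help as long as those deviations stay small along the direction being trained.

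The design assumption enters only in bounding the deviations. Any other bound on them, for example from an approximate design or a volume law, can be inserted into (2) in the same way.

## Appendix A: Proof of the Unitary Network Bound

*Proof of Theorem 3.* We may assume $\sigma=2\|H_k\|_\infty>0$. Put $A=O_{\rm obj}\otimes I$. Proposition 1, the triangle inequality and Proposition 2 give

$$
{\rm rms}\big(\partial_kf(\theta+te_k)\big)
\le\sigma\sum_mw_m\,{\rm rms}\Big({\rm Tr}\big[A\big(\rho(\theta+(t+t_m)e_k)-I/D\big)\big]\Big)
\le\frac{\sigma\|O_{\rm obj}\|_\infty}{\sqrt{D+1}}=\Lambda_k .
$$

Integrating in $t$ gives the bound on differences. The Lipschitz claim follows from $\big|\mathbb E|\xi|-\mathbb E|\eta|\big|\le{\rm rms}(\xi-\eta)$.

It remains to check the two sufficient conditions. For (a), the entries of $\mathbb E(\rho(\theta+te_k)^{\otimes2})$ are entire functions of $t$, by (1) and the bound on $H_k$. If they are constant on an interval, they are constant everywhere. For (b), condition on $H_k(\theta)$. Then (1) conjugates a 2-design by a fixed unitary, which gives a 2-design. ∎

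The same argument bounds all visible observables at once. Expanding in the nonidentity visible Pauli strings $P$ gives

$$
\|{\rm Tr}_h\rho-I/D_v\|_1^2\le D_v\|{\rm Tr}_h\rho-I/D_v\|_2^2=\sum_{P\neq I}|{\rm Tr}((P\otimes I)\rho)|^2 .
$$

By Proposition 2 the right side has mean $(D_v^2-1)/(D+1)\le D_v/D_h$. Hence (2) yields ${\rm rms}(\|\partial_k{\rm Tr}_h\rho\|_1)\le2\|H_k\|_\infty\sqrt{D_v/D_h}$.

## Appendix B: Proof of the Boltzmann Machine Bound

*Proof of Theorem 4.* Put $A=O_{\rm obj}\otimes I$, $B=H_k$ and $\rho=e^{-H}/{\rm Tr}\,e^{-H}$. Duhamel's formula,

$$
\partial_te^{-H-tB}\big|_{t=0}=-\int_0^1e^{-sH}Be^{-(1-s)H}\,ds,
$$

gives

$$
\kappa'(0)={\rm Tr}(A\rho){\rm Tr}(B\rho)-\int_0^1{\rm Tr}(A\rho^sB\rho^{1-s})\,ds. \tag{5}
$$

Thus $\kappa'(0)={\rm Tr}(BM)={\rm Tr}(h_hJ)$, where

$$
M={\rm Tr}(A\rho)\rho-\int_0^1\rho^{1-s}A\rho^s\,ds,\qquad J={\rm Tr}_v\big((h_v\otimes I)M\big).
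$$

Both operators are Hermitian. Since $\|\rho^s\|_{1/s}=1$, Hölder's inequality gives $\|M\|_1\le2\|A\|_\infty$. Hence $\|J\|_1\le2\|O_{\rm obj}\|_\infty\|h_v\|_\infty$.

Assume (a). Because $I\otimes W$ commutes with $A$, conjugating $H$ by it replaces $J$ by $WJW^\dagger$. So $\kappa'(0)$ is distributed as ${\rm Tr}(h_hWJW^\dagger)$. Fix $H$ and diagonalize $J=\sum_j\lambda_j|j\rangle\langle j|$. Each $W|j\rangle\langle j|W^\dagger$ is a 2-design, so the triangle inequality and Proposition 2 give

$$
{\rm rms}_W\big({\rm Tr}(h_hWJW^\dagger)\big)
\le\|J\|_1\sqrt{\frac{(r+1){\rm Tr}(h_h^2)}{D_h(D_h+1)}}
\le\|J\|_1\|h_h\|_\infty\sqrt{\frac{r+1}{D_h+1}} .
$$

Now insert the bound on $\|J\|_1$, use $\|h_v\|_\infty\|h_h\|_\infty=\|H_k\|_\infty$, and average the square over $H$.

Assume (b) and fix $S$. By (5), $\kappa'(0)^2$ is a polynomial that is homogeneous of degree four in the entries of $U$ and of degree four in their conjugates. Its mean therefore equals the Haar mean, and the Haar ensemble satisfies (a). ∎

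## Appendix C: Counterexamples

These examples are not used in the proofs above. In each, qubit 1 is the only visible qubit and $A=O_{\rm obj}\otimes I=Z_1$. We write $C$ for a uniformly random Clifford unitary on all $n$ qubits. Its distribution is a unitary 3-design [10].

### 1. A design at one point and identity (3) do not suffice

Let $|\psi\rangle=C|0\rangle$. The value $\langle\psi|A|\psi\rangle$ lies in $\{0,\pm1\}$, so by Proposition 2 it vanishes with probability $D/(D+1)$. On that event some stabilizer $Q$ of $|\psi\rangle$ anticommutes with $A$, and we choose a Clifford $C_1$ with $C_1Z_1C_1^\dagger=iAQ$. Otherwise let $C_1=I$. Put $C_2=C_1^\dagger C$.

For an independent, uniformly random Pauli string $R$, consider the five-block circuit

$$
R\cdot(RC_1R)\cdot e^{-itZ_1}\cdot(RC_2R)\cdot R=C_1e^{\mp itZ_1}C_2,
$$

with starting point $t=0$. Up to phase, it can be realized with fixed nonidentity Pauli generators and random angles. The outer blocks use $X_1,Y_1,\dots,X_n,Y_n$ with angles $0$ or $\pi/2$. Pauli rotations through $\pi/4$ generate the finite Clifford group, so one sufficiently long list of generators realizes every $C_i$ with angles $0$ or $\pi/4$. Conjugation by $R$ only changes the signs of some angles.

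At $t=0$ the circuit equals $C$, so it is a 2-design. Identity (3) holds for every gate:

- In the left block, $H_k(\theta)$ depends only on $R$, while $\rho$ depends only on $C$.
- In the three middle blocks, $H_k(\theta)=GRH_kRG^\dagger$ with $G$ depending only on $C$. Averaging over $R$ makes both sides of (3) vanish.
- In the right block, $H_k(\theta)=\pm CH_kC^\dagger$ with a sign depending only on $R$. Averaging over $C$ makes both sides vanish, since ${\rm Tr}H_k=\langle0|H_k|0\rangle=0$.

On the event above, the output is $\cos t\,|\psi\rangle\pm\sin t\,A|\psi\rangle$, so $|f|=|\sin2t|$. Hence $\mathbb E|f|$ rises from $1/(D+1)$ at $t=0$ to at least $D/(D+1)$ at $t=\pi/4$. Its Lipschitz constant does not tend to zero.

### 2. A 3-design does not suffice for Boltzmann machines

Take $B=H_k=X_1Z_2$, so that $r=0$. A controlled-$Z$ gate and a rotation of qubit 1 give a fixed unitary $V$ with

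$$
A':=V^\dagger AV=\frac{X_1+Z_1}{\sqrt2},\qquad B':=V^\dagger BV=\frac{X_1-Z_1}{\sqrt2}.
$$

Let $U=VC$, which is again a 3-design, and let $S=Z_1+\varepsilon\,{\rm diag}(0,1,\dots,D-1)/D$.

First set $\varepsilon=0$. Then $V^\dagger HV=R$ is a uniformly random signed nonidentity Pauli string, and $e^{-sR}=I\cosh s-R\sinh s$. With probability $2(D^2/4-1)/(D^2-1)\to1/2$, it has the form $\pm X\otimes Q$ or $\pm Z\otimes Q$ with $Q\ne I$.

In that case $RB'R=\pm A'$. On expanding (5), every trace containing exactly one factor $R$ vanishes because ${\rm Tr}\,Q=0$. The traces of $A'$, $B'$ and $A'B'$ also vanish. What remains is

$$
|\kappa'(0)|=\frac1{\cosh1}\int_0^1\sinh s\,\sinh(1-s)\,ds=\frac1{e^2+1}>\frac1{10}.
$$

On the set $\|H\|_\infty\le2$ we have $D^{-1}{\rm Tr}\,e^{-H}\ge e^{-2}$ and $\|e^{-sH}-e^{-sH'}\|_\infty\le e^2\|H-H'\|_\infty$ for $0\le s\le1$. Writing (5) with normalized traces shows that it is Lipschitz in $H$ on this set, with a constant independent of $D$. So for some absolute $\varepsilon\in(0,1)$, the bound $|\kappa'(0)|\ge1/10$ still holds on the same event.

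The eigenvalues of $S$ are now at least $\varepsilon/D$ apart, so we may take $\Gamma=\log D$. Equation (4) would give $|\kappa'(0)|\in O(D^{-1/2}\log D)$ with high probability, which is a contradiction.

### 3. The factor $\Gamma$ fails for Haar-random eigenvectors

Take $B=H_k=Z_1Z_2$ and let $U$ be Haar random. Let $E_0=0$, $E_1=1$ and $E_j=jL$ for $j\ge2$, where $L\ge D$. Every sum of inverse gaps has modulus at most $2$, so we may take $\Gamma=1/D$. Equation (4) then predicts $|\kappa'(0)|\in O(D^{-3/2})$.

Write (5) in the eigenbasis of $H$, with Gibbs weights $p_j$. For $j\ne l$, the integral gives $A_{jl}B_{lj}$ the coefficient $(p_j-p_l)/(E_l-E_j)$. As $L\to\infty$ with $D$ fixed, it follows that, uniformly in $U$,

$$
-\kappa'(0)\to\frac{e}{(e+1)^2}(A_{00}-A_{11})(B_{00}-B_{11})+2\,\frac{e-1}{e+1}\,{\rm Re}\big(A_{01}\overline{B_{01}}\big). \tag{6}
$$

Choose $L=L(D)$ so large that the error is at most $D^{-2}$.

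Generate the two lowest eigenvectors by applying Gram–Schmidt to independent standard complex Gaussian vectors $x_0,x_1$. For $j,l\in\{0,1\}$, the difference $\sqrt D\,A_{jl}-x_j^\dagger Ax_l/\sqrt D$ tends to zero in probability, and likewise for $B$. In the computational basis, $A$ and $B$ are diagonal with entries $\pm1$, and ${\rm Tr}A={\rm Tr}B={\rm Tr}(AB)=0$. The central limit theorem therefore shows that

$$
\sqrt D\,(A_{00},A_{11},B_{00},B_{11},A_{01},B_{01})
$$

converges in distribution to six independent standard Gaussians, four real and two complex.

By (6), $D\kappa'(0)$ converges in distribution to a nonzero polynomial in their real and imaginary parts. Such a polynomial has no atom at zero. Hence $\Pr(|\kappa'(0)|\le cD^{-3/2})\to0$ for every constant $c$, contrary to (4).
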